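# On the Exact Limit of Distribution-Free Validation of Angular Power Spectral Models for a Random Gravitational-Wave Sky

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sky of the stochastic gravitational-wave background (SGWB) is taken to be random and statistically isotropic, with an otherwise unknown distribution. It is shown that, at high resolution, the possibility of validating an angular power spectral model is decided by one number: the fraction $\varrho_0$ of directions and angular wave vectors that the detector network never samples. The best power of a level-$\alpha$ test against a sky with no power in the tested band is exactly $\min(1,\alpha/\varrho_0)$. For $\alpha>\varrho_0$, full power is attained from two data segments, under arbitrary finite-variance noise including shot noise, and without inverting the Fisher matrix. For $\alpha<\varrho_0$, no subexponential observing time helps. For a broadband terrestrial network, $\varrho_0$ tends to $1-\cos\delta_*$, where $\delta_*$ is the smallest angle between a baseline and the equatorial plane. In that limit, the minimax error for estimating a band power is $\sqrt{\varrho_0}/(1+\sqrt{\varrho_0})$.

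## I. Introduction

Models of the anisotropic SGWB describe a random sky. They predict its angular power spectrum, but rarely its full distribution. The data come from one realization, seen through a network whose Fisher matrix is badly conditioned [3, 4].

Zhang et al. [1], extending [2], proposed a goodness-of-fit test that needs no likelihood for the estimated spectrum. Their analysis treats the spherical harmonic coefficients as fixed, inverts the Fisher matrix, and relies on many data segments. They leave two problems open: allowing the coefficients to be random, and accounting for temporal shot noise without exhausting the segments.

Parts of these problems have been studied separately. Cross-correlating different epochs removes the shot-noise bias [5, 6]. Floden, Granados and Mandic [7] avoid the inversion and include cosmic variance, but assume Gaussian coefficients and a Gaussian likelihood. Agarwal et al. [8] correct the mean of the estimator for unobserved modes and compute its covariance for a Gaussian sky. Consistency with missing data is known for Gaussian fields [9], and Marinucci and Peccati [10] found that concentration of the sample spectrum is closely tied to Gaussianity. These works do not determine what can be validated when the distribution of the sky is unknown.

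That question is answered here in the high-resolution limit. The main result, Theorem 2, is that the best power of a level-$\alpha$ test against an empty band equals
$$\min(1,\alpha/\varrho_0),\tag{1}$$
where $\varrho_0$ depends only on the motion of the baselines and on the frequency band. Thus there is a sharp threshold in the significance level, which has no counterpart for Gaussian skies. Above it, the required observing time is, up to a logarithm, the one a Gaussian sky requires. For terrestrial networks, an estimator and a goodness-of-fit test for arbitrary parametric models are also obtained. They allow random coefficients and shot noise together.

The main obstacle is that a baseline confuses each ripple on the sky with a mirror image, and the two can cancel. No independence between them is available, since an isotropic sky may be a single map rotated at random. Theorem 1 shows that this one rotation already removes the interference, uniformly over all maps.

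Several ingredients are classical. The sampling geometry is the $(u,v)$ coverage of radio interferometry [11]; see [12] for a harmonic-space version. Mirror points and their cancellation are known from synthetic aperture radar [13, 14]. Interference terms of the same type arise in quantum ergodic restriction, where they are removed along density-one sequences of eigenfunctions by averaging over the geodesic flow [15, 16]. The lower bound combines hidden mass, in the manner of Bahadur and Savage [17], with the unobserved wave packets of control theory [18].

Sec. II sets up the observation model and defines $\varrho_0$. Sec. III gives the statistical results, Sec. IV applies them to terrestrial networks, and Sec. V discusses their scope. The proofs are in Appendices A–D.

## II. Cross-Correlation Searches for a Random Sky

Let $\mathcal P=\sum a_{\ell m}Y_{\ell m}$ be the real-valued angular distribution of SGWB power. Its realized spectrum is $A_\ell=(2\ell+1)^{-1}\sum_m|a_{\ell m}|^2$. Write $\Pi_\ell$ for the projection onto the space $H_\ell$ of harmonics of degree $\ell$. Brackets denote $L^2$ inner products, and $\mathbb E$ denotes expectation.

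We study multipoles of order $L\to\infty$. For a baseline $j$ of length $d_j$, measure frequency by $\kappa$, where $2\pi fd_j/c=L\kappa$. After division by the known spectral shape and a rescaling, the mean cross-correlation [1, 3] is
$$G_j\mathcal P(t,\kappa)=\frac{L}{2\pi}\int_{S^2}F_j(t,\Omega)\,e^{-iL\kappa\,\Omega\cdot b_j(t)}\,\mathcal P(\Omega)\,d\Omega .\tag{2}$$
Here $t\in\mathbb R/2\pi\mathbb Z$ is the phase of the periodic motion. There are finitely many baselines, each with the following properties.

- The direction $b_j(t)\in S^2$ is smooth in $t$, with $\dot b_j\ne0$.
- The antenna pattern $F_j(t,\cdot)$ is a real even polynomial of degree at most four, as in the small-antenna limit. It is smooth in $t$ and never identically zero on $S^2$.
- The frequencies form the set $K_j=\{\kappa_j^-<|\kappa|<\kappa_j^+\}$, with $0<\kappa_j^-<\kappa_j^+<\infty$. Negative frequencies are obtained by complex conjugation.

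The network is *terrestrial* if all $b_j$ and $F_j$ are carried by the rotation through the angle $t$ about the $z$ axis. Each baseline then has a constant declination $\delta_j$, and is *equatorial* if $\delta_j=0$.

Split the run into two segments, each folded over the period. With $G=(G_j)_j$, the data are
$$Y_1=G\mathcal P+\varepsilon_1,\qquad Y_2=G\mathcal P+\varepsilon_2 .$$
Positive results assume only the first of the following conditions. Impossibility results hold even under the second.

**(N)** Given $\mathcal P$, the noises are independent and centered, and $\mathbb E[|\langle\varepsilon_s,g\rangle|^2\mid\mathcal P]\le\sigma_L^2\|g\|^2$ for every $g$.

**(W)** The noises are circular Gaussian white noises of intensity $\sigma_L^2$ on $\kappa>0$, independent of each other and of $\mathcal P$.

Under (N), the distribution and covariance of the noise are unknown and may depend on the sky. This covers temporal shot noise of finite variance. At fixed $L$, $\sigma_L^2$ is inversely proportional to the observing time.

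Fix a compact interval $I\subset(0,\infty)$ and let $\Pi_I=\sum_{\ell/L\in I}\Pi_\ell$. A *window* is a nonzero smooth function $w\ge0$ supported in the interior of $I$. Its *band power* is
$$A_w=\sum_\ell w(\ell/L)(2\ell+1)A_\ell .$$
A sequence of random skies $\mathcal P=\mathcal P_L$ is *admissible* if each has a rotation-invariant law and, for some constant $M$, almost surely
$$\|\Pi_I\mathcal P\|\le M,\qquad\|\mathcal P\|\le L^M .$$
The second bound permits a very large monopole. The procedures below do not depend on $M$.

It remains to describe what the network samples. A *cell* is a pair $p=(\Omega,\xi)$ with $\Omega\in S^2$ and $0\ne\xi\perp\Omega$. It represents a ripple near $\Omega$ with wave vector $L\xi$. The cells with $|\xi|=x$ form a *shell*, corresponding to $\ell\approx xL$. Each shell has a unique rotation-invariant probability measure $\mu_x$.

A *look* at $p$ is a triple $(j,t,\kappa)$, with $\kappa\in K_j$, for which the projected baseline matches the ripple:
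$$\xi=\kappa\,[\,b_j(t)-(\Omega\cdot b_j(t))\,\Omega\,].\tag{3}$$
The same triple is a look at the *mirror image* $\tilde p=(\tilde\Omega,\tilde\xi)$, obtained by reflection in the plane spanned by $b_j(t)$ and $\dot b_j(t)$. A cell is called

- *blind* if it has no look;
- *doubly seen* if it has two looks with nonparallel baseline directions;
- *resolved*, in a terrestrial network, if it is doubly seen, has a doubly seen mirror image, or has a look from an equatorial baseline.

Define
$$\varrho_0(x)=\mu_x\{\text{blind}\},\qquad\varrho_1(x)=\mu_x\{\text{not resolved}\},$$
and let $\varrho_0\le\varrho_1$ be their suprema over the supports of the windows in use.

## III. Statistical Methods

### A. Quadratic statistics and self-averaging

Identify cells with points of $T^*S^2$, and let $\mathrm{Op}$ denote semiclassical quantization with parameter $1/L$. For a real, smooth, compactly supported function $s$ of the cell, put
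$$Z_s=\operatorname{Re}\langle\mathrm{Op}(s)\Pi_I\mathcal P,\Pi_I\mathcal P\rangle .$$
This is the power of the sky weighted by $s$. A window is regarded as the function $w(|\xi|)$, so that $Z_w=A_w+O(1/L)$.

Back-projecting the data near one look gives the content of a cell plus that of its mirror image. Products of such maps therefore contain interference terms $\langle U\mathcal P,\mathcal P\rangle$, in which $U$ transports cells by a symplectic map $\chi$. For a fixed sky, these terms can be as large as the power itself.

Let $J(p)=\Omega\times\xi$. A diffeomorphism $\chi$ between open sets of cells is *dispersive* if it preserves $|\xi|$ and every level set of
$$D=|J\circ\chi-J|^2$$
is $\mu_x$-null for every $x$. The class $\mathcal I(\chi)$ of Fourier integral operators is recalled in Appendix A.

**Theorem 1.** *Let $\chi$ be symplectic and dispersive, and let $U\in\mathcal I(\chi)$. With $dR$ the Haar probability measure on $SO(3)$,*
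$$\lim_{L\to\infty}\ \sup_{\|v\|\le1}\int|\langle URv,Rv\rangle|^2\,dR=0 .$$

Call $s$ *estimable* if there are deterministic Hilbert–Schmidt operators $B_L$ such that
$$\hat Z_s=\operatorname{Re}\langle B_LY_1,Y_2\rangle$$
satisfies $\mathbb E(\hat Z_s-Z_s)^2\to0$ for every admissible sky and every noise obeying (N) with $L\sigma_L^2\to0$.

**Proposition 1.** *Let $w$ be a window and let $\varrho_0<\rho<1$.*

1. *There are a function $\zeta\in C_c^\infty$, an estimable $s$ and a constant $C$ such that $w\zeta\le s\le Cw$ and*
$$0\le\zeta\le1,\qquad\int\zeta\,d\mu_x\ge1-\rho\quad\text{for all }x\in\operatorname{supp}w.\tag{4}$$
2. *If the network is terrestrial and $\rho>\varrho_1$, one may take $s=w\zeta$.*

The statistics are constructed in Appendix B. Each is a finite sum of cross-correlations between filtered dirty maps from the two segments.

### B. Distribution-free testing of a band power

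Choose units in which the model predicts $H_0:A_w=1$. A sequence of possibly randomized tests has *level* $\alpha$ if its rejection probability has upper limit at most $\alpha$ for every admissible sky satisfying $H_0$.

**Theorem 2.** *Consider any network as in Sec. II, and let $0<\alpha<1$.*

1. *Assume (N), $L\sigma_L^2\to0$ and $\alpha>\varrho_0$. There are $c>0$ and a level-$\alpha$ test whose power tends to one against every admissible sky with $A_w\le c$.*
2. *Assume (W), $\sigma_L\ge e^{-o(L)}$ and $\alpha<\varrho_0$. Against every admissible sky with $A_w\le1$, the power of every level-$\alpha$ test has upper limit at most $\alpha/\varrho_0$.*

*Under (W) with $e^{-o(L)}\le\sigma_L^2=o(1/L)$, the supremum of the limiting power of level-$\alpha$ tests against $A_w=0$ is therefore given by Eq. (1).*

Statement 2 also constrains upper limits. Suppose an upper confidence limit for $A_w$ has asymptotic coverage $1-\alpha>1-\varrho_0$ for all admissible skies. Rescaling $w$ shows that it exceeds any fixed bound with asymptotic probability at least $1-\alpha/\varrho_0$, whatever the true sky.

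The next result shows that the threshold is the price of dropping Gaussianity. It also shows that the noise condition in statement 1 is nearly necessary even for a Gaussian sky.

**Proposition 2.** *Assume (W). Let the sky be centered, isotropic and Gaussian, with $\mathcal P=\Pi_I\mathcal P$, $\mathbb EA_\ell\le M/L^2$ and $\mathbb EA_w=1$.*

1. *If $L\sigma_L^2\to0$, the test constructed for statement 1 of Theorem 2 rejects with probability tending to zero.*
2. *If $L\sigma_L^2/\sqrt{\log L}\to\infty$, the total variation distance between the law of the data and their law under $\mathcal P=0$ tends to zero.*

### C. Estimation and goodness of fit

Define the minimax error by
$$\mathcal R=\inf_{(\hat A_L)}\ \sup\ \limsup_{L\to\infty}\big[\mathbb E(\hat A_L-A_w)^2\big]^{1/2},$$
where the supremum is over admissible skies with $A_w\le1$.

**Theorem 3.** *Let the network be terrestrial and let $L\sigma_L^2\to0$.*

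1. *Assume (N) and $\varrho_1<\rho<1$. There is an estimator $\hat A_w=\operatorname{Re}\langle B_LY_1,Y_2\rangle$ such that, for every admissible sky, $\mathbb E(\hat A_w-Z)^2\to0$ for random variables $Z$ satisfying*
$$0\le Z\le A_w,\qquad\mathbb E[A_w-Z\mid A_w]\le\rho A_w+O(1/L).\tag{5}$$
2. *Under (W) with $\sigma_L\ge e^{-o(L)}$,*
$$\frac{\sqrt{\varrho_0}}{1+\sqrt{\varrho_0}}\le\mathcal R\le\frac{\sqrt{\varrho_1}}{1+\sqrt{\varrho_1}} .$$

Now take windows $w_1,\dots,w_n$ and a model predicting band powers $a(\theta)\in[0,\infty)^n$. No smoothness or identifiability in $\theta$ is needed. Fix $\varrho_1<\rho<\alpha$ and $\eta>0$. Reject the model unless some $\theta$ satisfies
$$\hat A_{w_k}\le a_k(\theta)+\eta\ \text{ for all }k,\qquad\sum_k\hat A_{w_k}\ge\Big(1-\frac\rho\alpha\Big)\sum_ka_k(\theta)-\eta.\tag{6}$$

**Corollary 1.** *In the setting of statement 1 of Theorem 3, let the sky be admissible with $(A_{w_k})_k\to a$ in probability, where $a$ is deterministic. If $a$ belongs to the model, the test (6) rejects with probability at most $\alpha+o(1)$. It rejects with probability at least $1-\beta-o(1)$ if*
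$$\inf_\theta|a-a(\theta)|_1>\Big(\frac{\rho}{\alpha-\rho}+\frac\rho\beta\Big)|a|_1+\Big(2n+\frac{\alpha}{\alpha-\rho}\Big)\eta .$$

This covers models for the realized spectrum, as in [1], and models for the ensemble spectrum whenever the band powers concentrate. No simulation of a null distribution is required.

## IV. Application to Terrestrial Networks

Let $\delta_*=\min_j|\delta_j|$ and $\varrho_\infty=1-\cos\delta_*$.

**Theorem 4.** *Let the network be terrestrial.*

1. *For every $x$, one has $\varrho_0(x)>0$ and $\varrho_0(x)\ge\varrho_\infty$.*
2. *If $|\delta_j|=\delta_*$ and $\kappa_j^-<x<\kappa_j^+$, then $\varrho_1(x)\le\varrho_\infty+2x/\kappa_j^+$.*
3. *Assume (W), $\sigma_L\ge e^{-o(L)}$ and $\delta_*>0$. Let $(A_\ell^0)$ be the deterministic spectrum of an admissible sky. Consider a level-$\alpha$ test of the hypothesis that $A_\ell=A_\ell^0$ for every $\ell$. Its power is at most $\alpha/\varrho_\infty+o(1)$ against every isotropic sky with $A_\ell\le A_\ell^0$ for $\ell/L\in I$ and $A_\ell=A_\ell^0$ otherwise.*

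Thus no terrestrial network with a finite band admits a distribution-free estimator that is consistent for all admissible skies. As the band widens, $\varrho_0$ and $\varrho_1$ both tend to $\varrho_\infty$, and
$$\mathcal R\longrightarrow\frac{\sqrt{1-\cos\delta_*}}{1+\sqrt{1-\cos\delta_*}} .$$
The limit vanishes exactly when some baseline is equatorial, that is, when two detectors share a latitude on a spherical Earth.

The baseline directions of the existing sites give the following approximate broadband limits.

| Network | $\delta_*$ | Threshold $\varrho_\infty$ | Minimax error |
|---|---|---|---|
| Hanford, Livingston | $27.3^\circ$ | $0.11$ | $0.25$ |
| Hanford, Livingston, Virgo | $1.55^\circ$ | $3.7\times10^{-4}$ | $0.019$ |

With the Hanford–Livingston geometry, a $5\%$ test has asymptotic power at most $0.45$, even against an empty band. Adding Virgo lowers the threshold by a factor of about $300$, but leaves it far above the $5\sigma$ level.

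The obstruction has a form valid at every multipole. Let $Y^{\mathbf n}_{\ell\ell}$ be the normalized harmonic $Y_{\ell\ell}$ with polar axis $\mathbf n$. For every unit vector $b$, every real $k$ and every polynomial $F$ of degree at most four,
$$\Big|\int F\,e^{ik\Omega\cdot b}\,Y^{\mathbf n}_{\ell\ell}\,d\Omega\Big|\le\|F\|\exp\Big\{-\frac{(\ell|\mathbf n\cdot b|-4)_+^2}{2\ell}\Big\}.\tag{7}$$
Taking $\mathbf n$ along the Earth's axis shows that the Fisher matrix entry $\Gamma_{\ell\ell,\ell\ell}$ decays exponentially in $\ell$ when $\delta_*>0$. The covariance formula of [1] bounds the variance of the unregularized estimator below by $[(2\ell+1)\Gamma_{\ell\ell,\ell\ell}]^{-2}$. That estimator therefore needs exponentially small noise, whereas the test (6) needs only $\sigma_L^2=o(1/L)$.

## V. Summary and Discussion

Isotropy alone suffices to reject a model against an empty band at every level above the blind fraction, and at no level below it. Random coefficients and shot noise can be handled together with two segments. Inference below the threshold requires an additional assumption that prevents the power from concentrating in blind cells.

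The results are asymptotic, and no convergence rates are claimed. The exponent in Eq. (7) becomes large at multipoles of several tens for Hanford–Livingston, but only in the thousands for Hanford–Virgo. The table therefore describes these geometries at high resolution and is not a forecast for current analyses with $\ell\le8$. As in [1], the sky is assumed to have a known spectral shape within each frequency band.

The testing threshold is exact for every network and band in Sec. II. The minimax error is determined exactly in the broadband terrestrial limit and whenever $\varrho_0=\varrho_1$. For other finite bands, Theorem 3 gives only the stated bounds.

## Appendix A: Self-averaging under one random rotation

Put $h=1/L$. Operator remainders refer to the $L^2$ operator norm. We use the following standard facts [19, 20].

**(S1)** For $a,a'\in C_c^\infty(T^*S^2)$, the operator $\mathrm{Op}(a)$ has norm $O(1)$ and Hilbert–Schmidt norm $O(L)$. Up to $O(h)$,
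$$\mathrm{Op}(a)\mathrm{Op}(a')=\mathrm{Op}(aa'),\quad\mathrm{Op}(a)^*=\mathrm{Op}(\bar a),\quad R^{-1}\mathrm{Op}(a)R=\mathrm{Op}(a\circ R),$$
uniformly in $R\in O(3)$. If $a\ge0$, then $\operatorname{Re}\mathrm{Op}(a)\ge-O(h)$. For $f\in C_c^\infty(0,\infty)$, one has $\mathrm{Op}(f(|\xi|))=\sum_\ell f(h\ell)\Pi_\ell+O(h)$.

**(S2)** For a symplectic diffeomorphism $\chi$ between open subsets of cotangent bundles, $\mathcal I(\chi)$ denotes the compactly microlocalized Fourier integral operators of order zero, with classical symbols, associated with its graph. They are uniformly bounded. Adjoints and products correspond to inverses and compositions of the maps, and $\mathcal I(\mathrm{id})$ consists of pseudodifferential operators.

The class is stable under multiplication by semiclassical differential and pseudodifferential operators. If two such operators $Q,Q'$ have principal symbols with $q'\circ\chi=q$ near the microsupport of $U\in\mathcal I(\chi)$, then $Q'U-UQ\in h\mathcal I(\chi)$. If $U$ acts on $L^2(S^2)$ and $|\xi|$ lies in the interior of $I$ on both sides of its microsupport, then $U=\Pi_IU\Pi_I+O(h^\infty)$.

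**(S3)** Let $E[f]$ have kernel $(2\pi h)^{-1}f(y,\Omega)e^{i\phi(y,\Omega)/h}$, with $y$ two-dimensional and $f$ smooth. It transports microsupport only along the relation $(\Omega,-\partial_\Omega\phi)\mapsto(y,\partial_y\phi)$ over $\operatorname{supp}f$. Near a point where $\Delta=|\det\partial_y\partial_\Omega\phi|\ne0$, this relation is the graph of a symplectic map $\Phi$. For real $f,f'$ supported near that point, $E[f]\in\mathcal I(\Phi)$, and $E[f']^*E[f]$ has principal symbol $ff'/\Delta$.

For $a$ supported away from $\xi=0$, (S1) gives
$$\int R^{-1}\mathrm{Op}(a)R\,dR=\sum_{\ell\ge1}\Big(\int a\,d\mu_{h\ell}\Big)\Pi_\ell+O(h).\tag{A1}$$

Rotations act on Hilbert–Schmidt operators by conjugation. Write $W_n$ for the component of $W$ of spin $n$. Two lemmas precede the proof of Theorem 1.

**Lemma 1.** *Let $W:H_\ell\to H_{\ell'}$ be linear, and let $v\in H_\ell$ and $v'\in H_{\ell'}$ be unit vectors. For every $N>0$,*
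$$\int|\langle WRv,Rv'\rangle|^2dR\le\sum_{n\le N}\frac{\|W_n\|_{\rm HS}^2}{2\ell+1}+\max_n\frac{\|W_n\|_{\rm HS}^2}{2N}.$$

*Proof.* Different spins contribute orthogonal functions of $R$. For the part $W'$ with $n\le N$, Cauchy–Schwarz and Schur's lemma give the bound
$$\int\|W'Rv\|^2dR=\frac{\|W'\|_{\rm HS}^2}{2\ell+1}.$$
For the remaining part, write $\langle WRv,Rv'\rangle=\langle R^{-1}WR,v'v^*\rangle_{\rm HS}$. Each spin occurs at most once among the operators from $H_\ell$ to $H_{\ell'}$. By Schur orthogonality, the contribution is
$$\sum_{n>N}\frac{\|W_n\|_{\rm HS}^2\,\|(v'v^*)_n\|_{\rm HS}^2}{2n+1}.$$
The result follows because $\sum_n\|(v'v^*)_n\|_{\rm HS}^2=1$. ∎

**Lemma 2.** *Let $U$ be as in Theorem 1. Let $\nu_{L,\ell}$ put mass $\|(U\Pi_\ell)_n\|_{\rm HS}^2/(2\ell+1)$ at $h^2n(n+1)$, for each $n$. If $h\ell\to x>0$, then $\nu_{L,\ell}$ converges weakly to a finite measure without atoms.*

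*Proof.* Let $\hat J_i$ be $h$ times the angular momentum operators; their principal symbols are $J_i$. The map $\mathcal CW=\sum_i[\hat J_i,[\hat J_i,W]]$ acts on spin $n$ as multiplication by $h^2n(n+1)$. It commutes with right multiplication by $\Pi_\ell$.

By (S2),
$$[\hat J_i,U]-U\,\mathrm{Op}(J_i\circ\chi-J_i)\in h\mathcal I(\chi),$$
where the symbol is cut off away from the microsupport of $U$. Iterating gives $\mathcal C^kU=U\,\mathrm{Op}(D^k)+O(h)$ for each fixed $k$. Let $g\ge0$ be the principal symbol of $U^*U$. Then
$$\int z^k\,d\nu_{L,\ell}(z)=\frac{\operatorname{tr}(\Pi_\ell U^*\mathcal C^kU)}{2\ell+1}=\int gD^k\,d\mu_{h\ell}+O(h).$$
The last equality follows from Eq. (A1), since averaging over rotations does not change the trace against $\Pi_\ell$.

All moments thus converge to those of the image of $g\,\mu_x$ under $D$. That measure has compact support, so weak convergence follows. It has no atoms because $\chi$ is dispersive. ∎

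*Proof of Theorem 1.* Enlarge $I$, for this proof only, so that $U=\Pi_IU\Pi_I+O(h^\infty)$. Let $\epsilon_L^2$ be the supremum of $\int|\langle URv,Rv'\rangle|^2dR$ over unit vectors $v\in H_\ell$ and $v'\in H_{\ell'}$ with $h\ell,h\ell'\in I$.

We first show that $\epsilon_L\to0$. It suffices to consider sequences with $h\ell\to x\in I$. For $W=\Pi_{\ell'}U\Pi_\ell$, one has $W_n=\Pi_{\ell'}(U\Pi_\ell)_n$. Lemma 1 with $N=\eta L$ bounds the integral, for large $L$, by
$$\nu_{L,\ell}([0,2\eta^2])+\frac{2\ell+1}{2\eta L}\max_z\nu_{L,\ell}(\{z\}).$$
By Lemma 2, the second term tends to zero. The limit of the first tends to zero with $\eta$. Hence $\epsilon_L\to0$.

Next, let $\Lambda=-h^2\nabla^2$. Its symbol $|\xi|^2$ is preserved by $\chi$, so two applications of (S2) give $[\Lambda,[\Lambda,U]]=O(h^2)$. Its eigenvalues on $H_\ell$ and $H_{\ell'}$ differ by $h^2|\ell-\ell'|(\ell+\ell'+1)$. Therefore
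$$\|\Pi_{\ell'}U\Pi_\ell\|\le\frac{C}{1+(\ell-\ell')^2}\qquad(h\ell,h\ell'\in I).$$

Finally, decompose an arbitrary $v$ with $\|v\|\le1$ into multipoles. Minkowski's inequality gives
$$\Big(\int|\langle URv,Rv\rangle|^2dR\Big)^{1/2}\le\sum_{r\in\mathbb Z}\min\Big(\epsilon_L,\frac C{1+r^2}\Big)\sum_\ell\|\Pi_\ell v\|\,\|\Pi_{\ell+r}v\|+O(h^\infty).$$
The inner sum is at most one. The resulting bound tends to zero by dominated convergence. ∎

## Appendix B: Statistics built from pairs of looks

The phase in Eq. (2) is $\phi=-\kappa\,\Omega\cdot b_j(t)$, with $y=(t,\kappa)$. The equation $\xi=-\partial_\Omega\phi$ is Eq. (3), and
$$\partial_y\phi=-(\kappa\,\Omega\cdot\dot b_j,\ \Omega\cdot b_j),\qquad\Delta=|\kappa\,\Omega\cdot(b_j\times\dot b_j)|.\tag{B1}$$
Call a cell *regular* if $J_z\ne0$ and every solution of Eq. (3) with $\kappa\in\overline{K_j}$ satisfies
$$\kappa\in K_j,\qquad\Delta\ne0,\qquad F_j(t,\Omega)F_j(t,\tilde\Omega)\ne0 .$$

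**Lemma 3.**

1. *The regular cells form an open set. On each shell, almost every cell is regular and has only regular mirror images. A regular cell has finitely many looks. They continue smoothly to a neighborhood in which there are no other looks.*
2. *The mirror map $\chi:p\mapsto\tilde p$ of each such look is dispersive.*
3. *In a terrestrial network, let two looks at a regular cell have nonparallel baseline directions and mirror maps $\chi,\chi'$. Then $\chi'\circ\chi^{-1}$ is dispersive.*

*Proof of statement 1.* The solutions violating regularity form a compact set of quadruples $(j,t,\kappa,\Omega)$, so the regular set is open. The assertions about looks follow from compactness and the inverse function theorem, since the map $(y,\Omega)\mapsto p$ has Jacobian $\pm\Delta$.

On the shell $|\xi|=x$, one has $|\kappa|=x/|\Omega\times b_j|$. For fixed $j$ and sign of $\kappa$, the cell is thus a smooth function of $(t,\Omega)$. This map between three-dimensional manifolds sends null sets to null sets, and is a local diffeomorphism where $\Delta\neq0$. For each $t$, the excluded $\Omega$ lie on finitely many circles or on the zero set of a nonzero polynomial. Hence the irregular cells are null. Mirroring acts by $(t,\Omega)\mapsto(t,\tilde\Omega)$, so their mirror images are null too.

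*Proof of statement 2.* Put $e=\dot b_j/|\dot b_j|$, and let $\varphi$ be the azimuth of $\Omega$ about $b_j$, measured from $e$. Mirroring changes the sign of $\varphi$. Since $J=\kappa\,\Omega\times b_j$,
$$J\circ\chi=J-2(J\cdot e)e,\qquad D=4x^2\sin^2\varphi.\tag{B2}$$
The level sets of $D$ are null in the coordinates $(t,\Omega)$.

*Proof of statement 3.* Put $u=J_z/x$, which is uniform on $[-1,1]$ under $\mu_x$. Let $\psi$ be the longitude of $b_j(t)$ relative to that of $J$. The equation $J\cdot b_j=0$ gives
$$\psi(u)=\pm\arccos\Big(-\frac{u\tan\delta_j}{\sqrt{1-u^2}}\Big).$$
At a regular cell, $|u|<\cos\delta_j$. Each branch is analytic on that interval.

By Eq. (B2), mirroring preserves $J_z$ and advances the longitude of $J$ by $2\psi$. Therefore
$$|J\circ\chi'-J\circ\chi|^2=4x^2(1-u^2)\sin^2(\psi(u)-\psi'(u)).$$
This analytic function of $u$ vanishes at $u=0$.

It does not vanish at the given cell. Otherwise both baseline directions would lie in one plane through the $z$ axis, as well as in $J^\perp$. These planes differ because $J_z\ne0$, so the directions would be parallel. The function is therefore nonconstant, and its level sets are null. Finally, $\chi$ preserves null sets in each shell. ∎

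Only cells with $|\xi|$ in the interior of $I$ are considered from now on. For a look $\lambda$ continued near a regular cell, write $F_\lambda(p)=F_j(t,\Omega)$ and $\tilde F_\lambda(p)=F_j(t,\tilde\Omega)$. Let $S$ denote reflection in the equatorial plane.

**Lemma 4.** *Let $\lambda$ be a look at a regular cell $p_0$. On a small neighborhood $\mathcal N$ of $p_0$, its mirror map $\chi$ is symplectic. There are $U_\lambda\in\mathcal I(\chi^{-1})$ and, for each real $a\in C_c^\infty(\mathcal N)$, an operator $T_{\lambda,a}$ from data to maps, such that*
$$T_{\lambda,a}G=\mathrm{Op}(aF_\lambda)+\mathrm{Op}(a\tilde F_\lambda)U_\lambda+O(h),\tag{B3}$$
$$U_\lambda^*\mathrm{Op}(a)U_\lambda=\mathrm{Op}(a\circ\chi^{-1})+O(h).\tag{B4}$$
*Moreover, $\|T_{\lambda,a}\|=O(1)$, $\|T_{\lambda,a}\|_{\rm HS}=O(L)$ and $T_{\lambda,a}G(1-\Pi_I)=O(h^\infty)$. For an equatorial baseline, $U_\lambda$ may be replaced by $S$ in Eq. (B3).*

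*Proof.* Choose real cutoffs $\omega(y)$, $\beta(\Omega)$ and $\tilde\beta(\Omega)$ with small supports. They equal one near the look, near $\Omega_0$ and near $\tilde\Omega_0$, respectively. The last two can have disjoint supports because $\Delta\ne0$.

By (S3), $E[\omega\beta]\in\mathcal I(\Phi)$ and $E[\omega\tilde\beta]\in\mathcal I(\tilde\Phi)$ for symplectic maps $\Phi,\tilde\Phi$. By Eq. (B1), the pair $(y,\partial_y\phi)$ determines $\Omega$ exactly up to mirroring. Hence $\chi=\tilde\Phi^{-1}\circ\Phi$ is symplectic. On the data of baseline $j$, define
$$T_{\lambda,a}=\mathrm{Op}(a\Delta)\,E[\omega\beta]^* .$$
The two norm bounds follow from (S1) and (S2).

Only $p$ and $\tilde p$ are related to $\Phi(p)$. For small $\mathcal N$, (S3) therefore gives
$$T_{\lambda,a}G=T_{\lambda,a}E[\omega\beta F_j]+T_{\lambda,a}E[\omega\tilde\beta F_j]+O(h^\infty).$$
The two terms lie in $\mathcal I(\mathrm{id})$ and $\mathcal I(\chi^{-1})$, which proves the assertion about $\Pi_I$. The first has principal symbol $aF_\lambda$. The second equals $\mathrm{Op}(a\tilde F_\lambda)U_\lambda+O(h)$, where
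$$U_\lambda=\mathrm{Op}(a_0\Delta)\,E[\omega\beta]^*E[\omega\tilde\beta]$$
and $a_0$ is a cutoff equal to one on $\mathcal N$.

Where the cutoffs equal one, each factor $E$ has $E^*E$ with principal symbol $1/\Delta$. Since $\Delta$ agrees at $p$ and $\tilde p$, Eq. (B4) follows from (S2).

For an equatorial baseline, $\phi(y,S\Omega)=\phi(y,\Omega)$. Taking $\tilde\beta=\beta\circ S$ gives $E[\omega\tilde\beta]=E[\omega\beta]S$, which proves the last assertion. ∎

*Proof of Proposition 1.* Let $\lambda,\lambda'$ be looks, possibly equal, near a regular cell. Choose real $a,a'\in C_c^\infty(\mathcal N)$ with $a'=1$ on $\operatorname{supp}a$. Put $T=T_{\lambda,a}$ and $T'=T_{\lambda',a'}$, and consider the statistic
$$\operatorname{Re}\langle TY_1,T'Y_2\rangle .$$

By Lemma 4, $TG\mathcal P$ and $T'G\mathcal P$ are bounded. The terms linear in the noise therefore have mean square $O(\sigma_L^2)$. Conditional independence bounds the mean square of the bilinear term by
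$$\sigma_L^4\|T'^*T\|_{\rm HS}^2=O(L^2\sigma_L^4).$$
Both bounds tend to zero.

In the signal term, $\mathcal P$ may be replaced by $\Pi_I\mathcal P$. By Eq. (B3),
$$\begin{aligned}(T'G)^*TG={}&\mathrm{Op}(aF_\lambda F_{\lambda'})+U_{\lambda'}^*\mathrm{Op}(a\tilde F_\lambda\tilde F_{\lambda'})U_\lambda\\&+\mathrm{Op}(a\tilde F_\lambda F_{\lambda'})U_\lambda+U_{\lambda'}^*\mathrm{Op}(aF_\lambda\tilde F_{\lambda'})+O(h).\end{aligned}$$
The law of $\Pi_I\mathcal P$ is unchanged by an independent Haar rotation, and inverses of dispersive maps are dispersive. By Theorem 1 and Lemma 3, the two operators on the second line contribute zero in mean square in the limit. The following functions are consequently estimable.

- **(a)** The function $aF_\lambda^2+(a\tilde F_\lambda^2)\circ\chi^{-1}$. Take $\lambda'=\lambda$ and use Eq. (B4).
- **(b)** The function $aF_\lambda F_{\lambda'}$, for nonparallel looks in a terrestrial network. The second operator on the first line is then removed by Theorem 1 and statement 3 of Lemma 3.
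- **(c)** The function $aF_\lambda\tilde F_\lambda+(aF_\lambda\tilde F_\lambda)\circ S$, for an equatorial look $\lambda=(j,t,\kappa)$. Take $\lambda'=(j,t+\pi,-\kappa)$. Evenness gives $F_j(t+\pi,\Omega)=F_j(t,S\Omega)$, so $F_{\lambda'}=\tilde F_\lambda$ and $\tilde F_{\lambda'}=F_\lambda$. Both operators $U$ may be replaced by $S$.

Estimable functions form a real vector space. We also use the following observation. If $V$ is open and $\mu_x(V)>1-\rho$ on $\operatorname{supp}w$, then some compact $\mathcal K\subset V$ has the same property. To see this, exhaust $V$ by relatively compact open sets $V^{(k)}$. The sets $\{x:\mu_x(V^{(k)})>1-\rho\}$ form an increasing open cover of $\operatorname{supp}w$.

*Proof of statement 1.* Apply the observation to the regular cells that are not blind. Choose a cutoff $\zeta$, supported among these cells, that satisfies Eq. (4). A partition of unity gives a finite sum $w\zeta=\sum_ia_iF_{\lambda_i}^2$ with $0\le a_i\le C'w$. Let $s$ be the sum of the corresponding functions in (a). Mirror maps preserve $w$, so $w\zeta\le s\le Cw$.

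*Proof of statement 2.* By (b) and a partition of unity, every real test function supported among the regular doubly seen cells is estimable. If a regular cell has a mirror image in that set, the second term in (a) is estimable and can be subtracted. Thus every real test function on the union $V_1$ of these two open sets is estimable.

Let $V_0$ consist of the cells $p$ with an equatorial look for which both $p$ and $Sp$ are regular. By (c), every real $S$-invariant test function on $V_0$ is estimable.

On each shell, $V_0\cup V_1$ contains almost every resolved cell. Choose a compact $\mathcal K\subset V_0\cup V_1$ as above. Take an $S$-invariant cutoff $\zeta_0\in C_c^\infty(V_0)$ equal to one near $\mathcal K\setminus V_1$. Take a cutoff $\zeta_1\in C_c^\infty(V_1)$ equal to one on $\mathcal K\cap\operatorname{supp}(1-\zeta_0)$. Then
$$\zeta=\zeta_0+(1-\zeta_0)\zeta_1$$
satisfies Eq. (4), and $w\zeta$ is estimable. ∎

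## Appendix C: The testing threshold and the minimax error

One lemma supplies the upper bounds, and another supplies the lower bounds.

**Lemma 5.** *If $\zeta$ satisfies Eq. (4), then for every admissible sky there is $Z=Z_{w\zeta}+O(h)$ satisfying Eq. (5).*

*Proof.* Since $0\le w\zeta\le w$, (S1) gives $-O(h)\le Z_{w\zeta}\le A_w+O(h)$. Let $Z$ be the point of $[0,A_w]$ nearest to $Z_{w\zeta}$. The sky remains isotropic conditionally on $A_w$. Hence Eqs. (A1) and (4) give
$$\mathbb E[Z_{w\zeta}\mid A_w]\ge(1-\rho)A_w-O(h).\qquad∎$$

**Lemma 6.** *Assume (W), $\sigma_L\ge e^{-o(L)}$ and $0<\rho<\varrho_0$. For every admissible $\mathcal P$ with $A_w\le1$, there is an admissible $\mathcal P'$ with $A_w=1$ for large $L$ such that*
$$\mathbb E_{\mathcal P'}\Psi\ge\rho\,\mathbb E_{\mathcal P}\Psi-o(1)\tag{C1}$$
*uniformly over statistics $\Psi$ with values in $[0,1]$.*

*Proof.* Blindness is locally constant near regular cells. By Lemma 3 and dominated convergence, $\varrho_0(x)$ is continuous. We may therefore choose $x$ with $w(x)>0$ and a compact set $\mathcal K$ of regular blind cells on that shell with $\mu_x(\mathcal K)>\rho$.

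For $p=(\Omega_0,\xi_0)$ on the shell, define
$$v_p(\Omega)=\sqrt{2L/\pi}\ e^{L(\Omega\cdot\Omega_0-1)}\cos(L\xi_0\cdot\Omega).$$
Then $Rv_p=v_{Rp}$. Direct calculation gives $\|v_p\|\to1$ and $\|(-h^2\nabla^2-x^2)v_p\|=O(h^{1/2})$. Hence $A_w(v_p)\to w(x)$.

We claim that, for some $c>0$ and all large $L$,
$$\sup_{p\in\mathcal K}\|Gv_p\|\le e^{-cL}.\tag{C2}$$
For $z\in\mathbb C^3$,
$$\Big|\int e^{Lz\cdot\Omega}d\Omega\Big|=4\pi\Big|\frac{\sinh(L\sqrt{z\cdot z})}{L\sqrt{z\cdot z}}\Big|\le4\pi e^{L|\operatorname{Re}\sqrt{z\cdot z}|}.$$
The relevant vectors are $z=\Omega_0+iq$, with $q=\pm\xi_0-\kappa b_j(t)$. Write $\sqrt{z\cdot z}=r_1+ir_2$, so that
$$r_1^2-r_2^2=1-|q|^2,\qquad r_1r_2=q\cdot\Omega_0 .$$
If $|r_1|\ge1$, then $|q|^2\le r_2^2\le(q\cdot\Omega_0)^2$. This forces $q$ to be a multiple of $\Omega_0$, which is Eq. (3) up to the sign of $\kappa$. That is impossible for $p\in\mathcal K$ and $\kappa\in\overline{K_j}$.

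By compactness, $|r_1|\le1-2c$ on a complex neighborhood of all relevant $z$. Insert the antenna pattern by applying the differential operator $F_j(t,h\partial_z)$. Cauchy's estimates then prove Eq. (C2).

Now draw $p$ from $\mu_x$, independently of $\mathcal P$ and the noise. Put $\mathcal P'=\mathcal P+\tau v_p$, where $\tau$ is the larger root of $A_w(\mathcal P+\tau v_p)=1$. This root exists and satisfies $0\le\tau\le2A_w(v_p)^{-1/2}$. It is unchanged when $\mathcal P$ and $p$ are rotated together. Thus $\mathcal P'$ is admissible.

Condition on $(\mathcal P,p)$ with $p\in\mathcal K$. The data laws under $\mathcal P$ and $\mathcal P'$ are Gaussian shifts at total variation distance $O(e^{-cL}/\sigma_L)=o(1)$. The event $p\in\mathcal K$ is independent of $\mathcal P$ and has probability greater than $\rho$. Eq. (C1) follows. ∎

*Proof of Theorem 2.* For statement 1, choose $\varrho_0<\rho<\alpha$ and take $s,\zeta,C$ from Proposition 1. Put $2\gamma=1-\rho/\alpha$, and reject when $\hat Z_s\le\gamma$. By (S1) and Lemma 5,
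$$Z-o_P(1)\le\hat Z_s\le CA_w+o_P(1).$$
Under $H_0$, Markov's inequality bounds the rejection probability by
$$\Pr(1-Z\ge1-2\gamma)+o(1)\le\frac{\rho}{1-2\gamma}+o(1)=\alpha+o(1).$$
If $A_w\le\gamma/(2C)$, the rejection probability tends to one.

For statement 2, apply Eq. (C1) to the test and let $\rho\uparrow\varrho_0$.

It remains to approach the value $\alpha/\varrho_0$ when $\alpha\le\varrho_0$. If $\varrho_0<1$, use the test of statement 1 at a level $\alpha'>\varrho_0$, and retain its rejection with probability $\alpha/\alpha'$. Then let $\alpha'\downarrow\varrho_0$. If $\varrho_0=1$, reject with probability $\alpha$. ∎

*Proof of Theorem 3.* Statement 1 follows from Proposition 1 and Lemma 5, with $\hat A_w=\hat Z_{w\zeta}$.

For the upper bound in statement 2, let $c=\sqrt\rho/(1+\sqrt\rho)$ and use the estimator $c+(1-c)\hat A_w$. Up to a term vanishing in mean square, its error is
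$$c(1-A_w)-(1-c)(A_w-Z).$$
This is the average of $c$, $-(1-c)$ and $0$ with weights $1-A_w$, $A_w-Z$ and $Z$. Jensen's inequality and Eq. (5) bound its mean square by
$$c^2\,\mathbb E(1-A_w)+(1-c)^2\rho\,\mathbb EA_w+o(1)=c^2+o(1).$$
Let $\rho\downarrow\varrho_1$. If $\varrho_1=1$, use the constant estimator $1/2$.

For the lower bound, we may assume that the estimator $\hat A$ takes values in $[0,1]$. Let $r$ be its worst asymptotic error. Apply Lemma 6 with $\mathcal P=0$, $\rho<\varrho_0$ and $\Psi=(1-\hat A)^2$. Then
$$1\le(\mathbb E_0\hat A^2)^{1/2}+(\mathbb E_0(1-\hat A)^2)^{1/2}\le r+\frac r{\sqrt\rho}+o(1).$$
Let $\rho\uparrow\varrho_0$. ∎

*Proof of Corollary 1.* Let $Z^{(k)}$ be the variables in Eq. (5), and put $X=\sum_k(A_{w_k}-Z^{(k)})\ge0$. Then $\mathbb EX\le\rho|a|_1+o(1)$. The vector $\hat A$ of estimates satisfies $\hat A_{w_k}\le a_k+o_P(1)$, and both $|a-\hat A|_1$ and $\sum_k(a_k-\hat A_{w_k})$ equal $X+o_P(1)$.

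If $a$ belongs to the model, rejection requires $X\ge\rho|a|_1/\alpha+\eta/2$, apart from an event of vanishing probability. Markov's inequality gives the level.

If some $\theta$ satisfies Eq. (6), then
$$|\hat A-a(\theta)|_1\le\sum_k(a_k(\theta)-\hat A_{w_k})+2n\eta\le\frac{\rho|a|_1}{\alpha-\rho}+\Big(2n+\frac\alpha{\alpha-\rho}\Big)\eta+o_P(1).$$
Under the stated separation, acceptance therefore requires $X$ to exceed $\rho|a|_1/\beta$ by a fixed positive amount, again apart from an event of vanishing probability. Markov's inequality gives the power. ∎

## Appendix D: Gaussian skies and terrestrial geometry

*Proof of Proposition 2.* For statement 1, the sky is admissible after conditioning on a rotation-invariant event of probability tending to one. Hence $\hat Z_s=Z_s+o_P(1)$. The variance of the Gaussian quadratic form $Z_s$ is
$$O(L^{-4}\|\mathrm{Op}(s)\|_{\rm HS}^2)=O(L^{-2}).$$
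By Eq. (A1), its mean is at least $1-\rho-O(h)$. Since $1-\rho>\gamma$, the rejection probability tends to zero.

For statement 2, stationary phase bounds the kernel of $G_jG_j^*$ by
$$\frac{CL^2}{1+L|\kappa b_j(t)-\kappa'b_j(t')|}.$$
The map $(t,\kappa)\mapsto\kappa b_j(t)$ immerses a compact surface, so the preimage of a ball of radius $r$ has area $O(r^2)$. Integration gives $\|G^*G\|_{\rm HS}^2=O(L^2\log L)$.

Let $k_i$ be the eigenvalues of the signal covariance relative to the noise covariance, in real coordinates. The Kullback–Leibler divergence from pure noise is
$$\frac12\sum_i[k_i-\log(1+k_i)]\le\frac14\sum_ik_i^2=O\Big(\frac{\|G^*G\|_{\rm HS}^2}{L^4\sigma_L^4}\Big)=O\Big(\frac{\log L}{L^2\sigma_L^4}\Big).$$
Pinsker's inequality completes the proof. ∎

*Proof of Eq. (7).* The function $Fe^{ik\Omega\cdot b}$ contains only azimuthal orders $|m|\le4$ about $b$. Expand $Y^{\mathbf n}_{\ell\ell}$ in harmonics with polar axis $b$. By Wigner's formula for rotation matrices, the squared moduli of its coefficients are
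$$\binom{2\ell}{\ell+m}\Big(\frac{1+\mathbf n\cdot b}2\Big)^{\ell+m}\Big(\frac{1-\mathbf n\cdot b}2\Big)^{\ell-m}.$$
This is a binomial law with $2\ell$ trials, under which $m$ has mean $\ell\,\mathbf n\cdot b$. Hoeffding's inequality [21] bounds the mass of $|m|\le4$ by $\exp\{-(\ell|\mathbf n\cdot b|-4)_+^2/\ell\}$. Cauchy–Schwarz gives Eq. (7). ∎

*Proof of Theorem 4.* A look requires $b_j(t)$ to lie on the great circle $J^\perp$. With $u=J_z/x$, this never happens if $|u|>\cos\delta_j$. It happens exactly twice per period if $|u|<\cos\delta_j$. A crossing at $b$ gives a look exactly when $x/|\Omega\times b|\in K_j$. Under $\mu_x$, the variable $u$ is uniform, and $\Omega$ is uniform on $J^\perp$ given $J$.

*Proof of statement 1.* Every cell with $|u|>\cos\delta_*$ is blind, so $\varrho_0(x)\ge\varrho_\infty$. If $\delta_*=0$, consider great circles whose inclination is smaller than every nonzero $|\delta_j|$. They are crossed only by equatorial baselines, at their two intersections with the equator. Cells with $\Omega$ sufficiently near these intersections are blind, because every $\kappa_j^+$ is finite. These cells have positive measure.

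*Proof of statement 2.* Suppose $|u|<\cos\delta_*$. Both crossings give looks unless $\Omega$ lies within the angle $\arcsin(x/\kappa_j^+)$ of a crossing or its antipode. This has conditional probability at most
$$\frac4\pi\arcsin\frac x{\kappa_j^+}\le\frac{2x}{\kappa_j^+}.$$
If $\delta_*>0$, the two crossing directions are nonparallel. If $\delta_*=0$, the baseline is equatorial. In both cases the remaining cells are resolved.

*Proof of statement 3.* Let $R$ be an independent Haar rotation. Add to the alternative sky the sum
$$\sum_{\ell/L\in I}\tau_\ell\,R\operatorname{Re}Y_{\ell\ell},$$
where $\tau_\ell$ is the larger root that makes the power in $H_\ell$ equal to its model value. These roots are uniformly bounded. As in Lemma 6, the resulting sky is admissible, and it satisfies the null hypothesis.

Fix $0<\epsilon<\delta_*$. With probability $1-\cos(\delta_*-\epsilon)$, the rotated axis $\mathbf n$ lies within $\delta_*-\epsilon$ of a pole. Then $|\mathbf n\cdot b_j(t)|\ge\sin\epsilon$ for all $j$ and $t$. By Eq. (7), the response to the added sum is exponentially small in $L$. The last paragraph of the proof of Lemma 6 gives Eq. (C1) with $\rho=1-\cos(\delta_*-\epsilon)$. Letting $\epsilon\downarrow0$ proves the claim. ∎
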